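\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Leb}{Leb}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\def\C{\mathbb{C}}
\def\R{\mathbb{R}}
\def\T{\mathbb{T}}
\def\Z{\mathbb{Z}}
\def\D{\mathcal{D}}

\title{The height of the interpolation peak in several variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study trigonometric interpolation on the $d$-dimensional torus with exactly as many parameters as samples, which is where the double descent curve peaks. In one variable the size of the interpolant is governed by the node polynomial. We find a substitute in every dimension. For any locally equidistributed set of $n$ nodes, after a random perturbation of size $n^{-2}$, the logarithm of the Lebesgue constant equals the oscillation of an explicit linear potential of the nodes, up to a factor $1+o(1)$ and an additive power of $\log n$. Consequently, interpolation at independent uniform points has a quasi-polynomial Lebesgue constant in every dimension $d\geq2$, against $\exp(n^{1/2+o(1)})$ for $d=1$. We also obtain a sharp criterion for when over-parameterization improves on exact parameterization for Gevrey targets.
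\end{abstract}

{\bf AMS Math Classification:} 41A05, 41A63, 42A15, 42C05, 60B20

\section{Introduction}

\subsection{Motivation}

In double descent \cite{BHMM}, the error of a model fitted to $n$ samples peaks when the number of parameters $p$ is close to $n$ and decreases afterwards. Li \cite{Li} gave a deterministic account of the far end of this curve: the minimum weighted norm interpolants $f_p$ converge to a kernel interpolant $f_\infty$, so their errors settle at a plateau. Heavy over-parameterization is therefore helpful when the plateau lies below the error of the exactly parameterized interpolant.

The plateau can be estimated with the theory of kernel interpolation. Much less is known about the other side of the comparison. On the circle, the Lagrange functions are explicit multiples of the node polynomial $\prod_i(z-z_i)$ divided by a linear factor, so the peak is controlled by the logarithmic potential of the nodes. In several variables there is no product formula. Even well separated and evenly spread nodes can lie on the zero set of a polynomial of the prescribed degree, and then the interpolation problem is singular. It is not clear that any simple statistic of the nodes should predict the height of the peak.

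\subsection{Contributions}

We show that one statistic does, outside a set of exceptional configurations which a tiny random perturbation avoids. We work with the trigonometric basis on $\T^d$, ordered as in \cite{Li}. To nodes $X=\{x_i\}_{i=1}^n$ we attach a potential $U_X$, which is a smoothed solution of the linear equation
\[
2n^{1-1/d}\,(D_1+\dots+D_d)\,U=n-\sum_{i=1}^n\delta_{x_i},
\]
where $D_j$ has Fourier multiplier $|k_j|$. Theorem \ref{thm:main} states that the Lebesgue constant satisfies
\[
\log\Leb(X)=(1+o(1))\,(\max U_X-\min U_X)+O\big((\log n)^C\big).
\]
The nodes need not be separated. We only assume that cubes of polylogarithmically many mean spacings contain nearly their fair share of them.

Theorem \ref{thm:peak} deduces the height of the peak for Gevrey targets and compares it with the plateau. For independent uniform nodes the potential is a sum of independent functions, and we obtain $\Leb(X)\leq\exp((\log n)^C)$ for all $d\geq2$ (Theorem \ref{thm:iid}). In these dimensions, exactly parameterized interpolation of very smooth noiseless data at random points is eventually far more accurate than the Sobolev plateau.

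The exponent $C$ given by our proof is large. We do not decide whether the Lebesgue constant of independent nodes grows polynomially.

\subsection{Related work}

Double descent for Fourier models has been analyzed for equally spaced nodes \cite{XCRW} and for random submatrices of the discrete Fourier matrix \cite{XSZ}. For independent nodes on the circle, Tucci and Whiting \cite{TW} showed that the least singular value of the square Vandermonde matrix is exponentially small in $\sqrt n$. They treat the largest singular value in all dimensions, but the least one only for $d=1$. Recent univariate estimates can be found in \cite{SU}.

In several variables, Bass and Gr\"ochenig \cite{BG} proved that independent nodes almost surely give an invertible matrix. Bounded condition numbers are available with logarithmic oversampling \cite{CDL}, and polynomial Lebesgue constants are available for dependent nodes drawn for that purpose \cite{CD}. Deterministic estimates such as \cite{Li2} use separation or cluster geometry and require more frequencies than nodes. For the square matrix with independent nodes and $d\geq2$, we know of no published improvement on the bound $\exp(Cn^{1/d}\log n)$ that follows from a Remez inequality. Pluripotential theory \cite{BBW} describes extremal configurations through a nonlinear Monge--Amp\`ere equation, on the scale $\exp(cn^{1/d})$.

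Several ideas in the proof have well-known ancestors. The perturbation model is that of smoothed analysis \cite{SST}, and Lemma \ref{lem:sep} is in the spirit of Wegner's estimate \cite{We}. Lemma \ref{lem:touch} imitates the definition of a viscosity subsolution \cite{CIL}. The comparison of nodes with the diagonal of a reproducing kernel goes back to Landau \cite{La} and was made quantitative for Fekete points in \cite{LO}. The second step of the proof uses Szeg\H{o}'s form of the asymptotics of orthogonal polynomials \cite{Sz} and a Combes--Thomas argument \cite{CT}.

\subsection{Organization}

Section \ref{sec:not} fixes the setting. Section \ref{sec:main} states the results for general nodes, and Section \ref{sec:ex} specializes them to independent samples. The proofs are in the appendices.

\section{Notation and assumptions}\label{sec:not}

\subsection{Notation}

Let $\T^d=\R^d/\Z^d$ and $e_k(x)=e^{2\pi ik\cdot x}$. For vectors, $|\cdot|$ is the maximum norm, and $|\cdot|_1$ and $|\cdot|_2$ are the $\ell^1$ and $\ell^2$ norms. For sets, $|\cdot|$ is cardinality or volume. We write $\osc g=\max g-\min g$ and $Q_r=\{k\in\Z^d:|k|\leq r\}$.

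For finite $\Gamma\subset\Z^d$, let $V(\Gamma)$ be the span of $\{e_k\}_{k\in\Gamma}$, and let $A(X,\Gamma)$ be the matrix $(e_k(x))_{x\in X,k\in\Gamma}$. The smallest of its $\min(|X|,|\Gamma|)$ singular values is denoted $s_{\min}$.

Order $\Z^d$ by increasing $|k|$, breaking ties in any fixed way, and let $\Lambda$ consist of the first $n$ frequencies. Then $Q_m\subset\Lambda\subset Q_{m+1}$ for an integer $m$. Throughout,
\[
N=n^{1/d}=2m+O(1),\qquad L=\log n.
\]
Constants $c,C>0$ depend only on $d$ unless indicated otherwise.

Fix an integer $s>d/2$ and the Sobolev weight $\omega_k=(1+4\pi^2|k|_2^2)^s$. Given $f$ and $X=\{x_i\}_{i=1}^n$, let $f_p$ minimize $\sum_k\omega_k|\hat g_k|^2$ among the functions $g$ in the span of the first $p$ exponentials that agree with $f$ on $X$. The value $p=\infty$ is allowed. Put $E_\infty(f,f_p)=\|f-f_p\|_\infty$.

If $A(X,\Lambda)$ is invertible, there are Lagrange functions $\ell_j\in V(\Lambda)$ with $\ell_j(x_i)=\delta_{ij}$, and we set
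\[
If=\sum_jf(x_j)\ell_j,\qquad \Leb(X)=\Big\|\sum_j|\ell_j|\Big\|_\infty .
\]
Then $f_n=If$, whatever the weight. Up to factors $n^C$, the Lebesgue constant $\Leb(X)$ is the condition number of $A(X,\Lambda)$.

\subsection{Main assumptions}

\begin{definition}[Regularity]
A set $X^0=\{x_i^0\}_{i=1}^n\subset\T^d$ is \emph{$\lambda$-regular} if every half-open, axis-parallel cube $S$ of side between $\lambda/N$ and $1$ satisfies
\[
\big|\,|X^0\cap S|-n|S|\,\big|\leq\lambda^{-1/3}\,n|S|.
\]
\end{definition}

\begin{definition}[Perturbation]
A \emph{random perturbation} of $X^0$ consists of independent points $x_i$, with $x_i$ uniform in $x_i^0+[0,n^{-2}]^d$.
\end{definition}

\begin{definition}[Potential]
The \emph{potential} of $X$ is
\[
U_X(x)=\sum_{i=1}^nG(x-x_i),\qquad G=-\frac1{2N^{d-1}}\sum_{k\neq0}\frac{e^{-|k|_1/N}}{|k|_1}\,e_k .
\]
\end{definition}

For $d=1$ we have $G(x)=\log|1-e^{-1/n}e^{2\pi ix}|$, so $U_X$ is the logarithm of the modulus of the node polynomial on a circle of radius $e^{-1/n}$.

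For $d\geq2$ some perturbation is necessary. Take $d=2$ and $N$ even. The $\frac N2\times2N$ grid is $\lambda$-regular for large $\lambda$ and has bounded potential, but $e_{(N/2-1,0)}-e_{(-1,0)}$ belongs to $V(\Lambda)$ and vanishes on it.

\section{The Lebesgue constant and the potential}\label{sec:main}

The results of this section are proved in Appendix \ref{app:A}.

\subsection{A potential formula}

\begin{theorem}\label{thm:main}
For every $d\geq1$ there are $a_0,C>0$ with the following property. Fix $a\geq a_0$, let $n$ be sufficiently large in terms of $d$ and $a$, and put $\lambda=\lceil L^a\rceil$. Let $X$ be a random perturbation of any $\lambda$-regular set of $n$ points. With probability at least $1-e^{-L^2/3}$, the matrix $A(X,\Lambda)$ is invertible and
\[
\big|\log\Leb(X)-\osc U_X\big|\leq\mathcal E,\qquad\text{where}\quad\mathcal E=\frac{C}{L}\osc U_X+\lambda^C.
\]
On the same event, for all $j$ and all $x\in\T^d$,
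\[
|\ell_j(x)|\leq\exp\big(U_X(x)-U_X(x_j)+\mathcal E\big).
\]
\end{theorem}

The potential is low where the nodes are crowded and high where they are sparse. The pointwise bound says that a data error can be strongly amplified only when it travels from a low region to a high one. The operator $D_1+\dots+D_d$ reflects the shape of the frequency set, with one term for each pair of opposite faces of the cube.

\subsection{The peak and the plateau}

For $0<\gamma\leq1$, let $\mathcal G_\gamma$ be the Gevrey class of complex-valued functions with $|\hat f_k|\leq e^{-|k|^\gamma}$ for all $k$.

\begin{theorem}\label{thm:peak}
Fix $\gamma$ and $s$. In the setting of Theorem \ref{thm:main} and with the same probability,
\[
\log\sup_{f\in\mathcal G_\gamma}E_\infty(f,f_n)=(1+o(1))\osc U_X-(1+o(1))(N/2)^\gamma,
\]
whereas
\[
\log\sup_{f\in\mathcal G_\gamma}E_\infty(f,f_\infty)=O(\log n).
\]
\end{theorem}

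This decides the comparison raised in \cite{Li}, in the worst case over $\mathcal G_\gamma$. Fix $\eta>0$. If $\osc U_X\geq(1+\eta)(N/2)^\gamma$, the error at $p=n$ blows up and the plateau lies below it. If $\osc U_X\leq(1-\eta)(N/2)^\gamma$, the error at $p=n$ lies far below the plateau, and heavy over-parameterization is harmful.

\section{Example: independent samples}\label{sec:ex}

The results of this section are proved in Appendix \ref{app:B}.

\subsection{Uniform sampling}

\begin{theorem}\label{thm:iid}
Let $X$ consist of $n$ independent uniform points in $\T^d$. If $d\geq2$, there is $C_d$ such that for large $n$, with probability at least $1-e^{-cL^2}$,
\[
\Leb(X)\leq\exp\big((\log n)^{C_d}\big).
\]
If $d=1$, then $\log\Leb(X)=n^{1/2+o(1)}$ in probability.
\end{theorem}

The lower bound for $d=1$ is essentially due to \cite{TW}. For $d\geq2$ the estimate is sharp apart from the value of $C_d$. Indeed, the closest pair of nodes is typically at distance $n^{-2/d+o(1)}$, and Bernstein's inequality then gives $\Leb(X)\geq n^{1/d-o(1)}$.

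\begin{corollary}\label{cor:iid}
Let $d\geq2$, and let $f\neq0$ satisfy $|\hat f_k|\leq C_f\exp(-\log^{C_d+1}(2+|k|))$. For independent uniform samples, $E_\infty(f,f_n)$ almost surely decays faster than every power of $n$, while $E_\infty(f,f_\infty)\geq c_{f,s}\,n^{-2s/d}$.
\end{corollary}

\subsection{Slightly biased sampling}

A polynomially small bias in the sampling density brings back a high peak, and we can compute its height.

\begin{proposition}\label{prop:bias}
Let $d\geq2$ and $0<\beta<1$, and let $g\neq0$ be a real trigonometric polynomial of mean zero. If the nodes are independent with density $1+N^{-\beta}g$, then in probability
\[
\frac{\log\Leb(X)}{N^{1-\beta}}\longrightarrow\frac12\osc\Big(\sum_{k\neq0}\frac{\hat g_k}{|k|_1}\,e_k\Big).
\]
\end{proposition}

\appendix

\section{Proofs for Section \ref{sec:main}}\label{app:A}

\subsection{Preparation}

The proof of Theorem \ref{thm:main} has two steps.
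\begin{itemize}
\item The first step produces a slowly varying function $\psi$ such that interpolation is stable in the supremum norm weighted by $e^{-\psi}$. It gives no formula for $\psi$.
\item The second step shows that such a $\psi$ nearly solves the equation for $U_X$. We compare both the nodes and $\psi$ with the reproducing kernel of $V(\Lambda)$ in $L^2(e^{-2\psi})$.
\end{itemize}
We use the parameters
\begin{gather*}
W=\lambda^2,\qquad \sigma=W/N,\qquad T=WL^{-20},\qquad B=WL^{-19},\qquad K_0=WL^{10},\\
w=B/\sigma=NL^{-19},\qquad t=\sigma L^5,\qquad \Delta=NL^{-11},\qquad \varepsilon=e^{-W/L^{10}}.
\end{gather*}
We take $a_0$ so large that each positive power of $W$ below dominates the powers of $L$ with which it is compared.

Let $D_j$ have multiplier $|k_j|$, and put $\D=\sum_jD_j$ and $P_u=e^{-u\D}$. The operator $P_u$ is convolution with a product of Cauchy densities of scale $u/2\pi$. So if $|\chi|\leq1$, then $P_u\chi$ is holomorphic for $|\im z|\leq cu$. Its derivatives of order $j\geq1$ are bounded there by $C_ju^{-j}$, and also by $C_je^{-u/2}$ when $u\geq1$. With $\mu=\sum_i\delta_{x_i}$,
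\begin{equation}\label{eq:U}
U_X=-(2N^{d-1})^{-1}\D^{-1}P_{1/N}(\mu-n).
\end{equation}

\begin{lemma}\label{lem:remez}
Let $F$ be entire on $\C^q$ and let $S\subset\R^q$ be a closed cube of side $\tau\leq1$, where $q,\tau^{-1}\leq e^{L^2}$. Let $y\in\R^q$ satisfy $F(y)\neq0$ and $|x-y|\leq2$ for all $x\in S$. Suppose that $H\geq1$ and
\[
|F(y+\zeta(x-y))|\leq e^H|F(y)|\qquad(x\in S,\ \zeta\in\C,\ |\zeta|\leq4).
\]
Then $|F|\geq e^{-CHL^2}|F(y)|$ on all but a fraction $e^{-L^2}$ of $S$, with $C$ absolute.
\end{lemma}

\begin{proof}
We use \cite[Lemma 1]{Ko}: if $\phi$ is entire, $|\phi(0)|\geq1$, $|\phi|\leq e^H$ for $|\zeta|\leq4$, and $E\subset[0,1]$ has positive measure, then $\sup_E|\phi|\geq(c|E|)^{CH}$ with absolute constants.

Let $E\subset S$ have relative measure at least $\theta=e^{-L^2}$. The convex hull of $S$ and $y$ lies in the sum of $S$ and a segment, so its volume is at most $(1+2q/\tau)|S|$. By polar coordinates at $y$, some segment from $y$ to a point of $S$ meets $E$ in relative length at least $\theta\tau/(3q^2)$. On that segment the cited lemma gives $\sup_E|F|\geq e^{-CHL^2}|F(y)|$. Apply this to a sublevel set of $|F|$.
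\end{proof}

By Ingham's construction \cite{In}, there is a real even Schwartz function $\kappa$ on $\R$ such that $\hat\kappa=1$ on $[-\frac12,\frac12]$, $\hat\kappa=0$ outside $(-1,1)$, and
\[
|\kappa(x)|\leq C\exp\big(-c|x|/\log^2(2+|x|)\big).
\]
Put $\kappa_b(x)=\prod_jb\,\kappa(bx_j)$. We use the same symbol for its periodization.

\begin{lemma}\label{lem:jackson}
Let $0<y\leq1$ and $L^4/y\leq b\leq N$. Let $\phi$ be periodic with Lipschitz constant at most $Cb/L^4$. If $F$ is periodic and holomorphic for $|\im z|\leq y$, with $|F(z)|\leq e^{\phi(\re z)}$, then $|F-F*\kappa_b|\leq e^{\phi-by/L^3}$ on the torus.
\end{lemma}

\begin{proof}
Fix $x$, normalize $\phi(x)=0$, and let $J=\lceil3by/L^3\rceil$. Let $r(u)$ be $F(x-u)$ minus its Taylor polynomial of degree less than $J$ at $u=0$. All moments of $\kappa_b$ of positive order vanish, so the error at $x$ is $|\int_{\R^d}r\,\kappa_b|$.

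For $|u|\leq y/2$, Cauchy's estimates give $|r(u)|\leq2^{1-J}e^{CJ/L}$. For $|u|>y/2$, put $v=\min(|u|,|u|^{1/2})/y$. Then $|r(u)|\leq e^{CJv}$, while $|\kappa_b(u)|\leq Cb^de^{-cJLv}$. Integrating these bounds proves the lemma.
\end{proof}

Let $\nu$ range over the $2d$ signed coordinate vectors. For real $\psi$, let $\tilde\psi_\nu$ be the conjugate function with Fourier coefficients $i\sgn(\nu\cdot k)\hat\psi_k$, and put $\Psi_\nu=\psi+i\tilde\psi_\nu$. The spectra of $\Psi_\nu$ and $e^{\pm\Psi_\nu}$ lie in $\{\nu\cdot k\leq0\}$. If $\nu$ is parallel to the $j$-th axis, then $\nu\cdot\nabla\tilde\psi_\nu=-2\pi D_j\psi$.

We call $\psi$ \emph{admissible} if $\psi$ and all $\tilde\psi_\nu$ extend holomorphically to $|\im z|\leq2t$, with first partial derivatives bounded there by $NL^{-15}$. Admissible functions have three properties that we use repeatedly.

First, Lemma \ref{lem:jackson} with $y=t$ and $b=\Delta$ gives
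\begin{equation}\label{eq:rel}
|F-F*\kappa_\Delta|\leq\varepsilon|F|\qquad\text{for }F=e^{\pm\psi}\text{ and }F=e^{\pm\Psi_\nu}.
\end{equation}

Second, let $\Gamma$ be a box with sides at least $N/3$. Multiplying $f\in V(\Gamma)$ by $e^{-\psi}*\kappa_\Delta$ and applying Cauchy--Schwarz to the Fourier series of the product gives
\begin{equation}\label{eq:nik}
|f(x)|^2e^{-2\psi(x)}\leq(1+CL^{-11})\,|\Gamma|\int|f|^2e^{-2\psi}.
\end{equation}
The same inequality holds on each slice $x_1=\text{const}$, for boxes in $\Z^{d-1}$.

Third, if $f\in V(\Lambda)$ and $|f|\leq e^\psi$ on $\T^d$, then
\begin{equation}\label{eq:bern}
|f(x+iy)|\leq Ce^{\psi(x)+CN|y|}.
\end{equation}
Indeed, the Poisson inequality for the function $\zeta\mapsto f(x+\zeta y)$ of exponential type bounds $\log|f(x+iy)|$ by $CN|y|+\frac1\pi\int\psi(x+uy)(1+u^2)^{-1}du$. The integral term exceeds $\psi(x)$ by at most $CNL^{-15}|y|\log(2+1/|y|)\leq1+N|y|$.

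\subsection{Lemmas for the first step}

We begin with a crude estimate on small windows. Fix a family of at most $Cn$ cubes of side $\sigma$, called \emph{windows}, such that each point of $\T^d$ lies in one of them at distance at least $\sigma/4$ from its boundary. For a window $S$, lift the nodes $x_i$ with $x_i^0\in S$ to $\R^d$ near a lift of $S$. Let $Z_S$ consist of the points $z_i=x_i/\sigma$, taken modulo $\Z^d$. By regularity, their number $n'$ satisfies $|n'-W^d|\leq W^{d-1/6}$.

\begin{lemma}\label{lem:local}
Fix a window $S$ and a nonempty set $\Lambda'\subset Q_W$. Suppose that either
\begin{enumerate}
\item[(i)] $\Lambda'$ is a box and $|\Lambda'|\leq n'-TW^{d-1}$, or
\item[(ii)] $|\Lambda'|\geq n'+TW^{d-1}$.
\end{enumerate}
Then $s_{\min}(A(Z_S,\Lambda'))\geq e^{-T}$ with probability at least $1-ne^{-L^2}$.
\end{lemma}

\begin{proof}
\emph{A determinant bound.} Let $\Gamma\subset Q_{2W}$ have $n'+n''$ elements, where $n''=0$ or $n''\geq TW^{d-1}$. Draw independent uniform sets $Y'$ and $Y''$ of sizes $n'$ and $n''$. Each of the following events has probability at least $3/4$.
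\begin{itemize}
\item We have $\log|\det A(Y'\cup Y'',\Gamma)|\geq-3|\Gamma|\log|\Gamma|$. The determinant is a nonzero Laurent polynomial with integer coefficients, so by Jensen's formula in each variable the logarithm has nonnegative mean. It is also at most $|\Gamma|\log|\Gamma|$, and Markov's inequality applies.
\item After relabeling, $\sum_i|y_i'-z_i^0|\leq Cn'\lambda^{-1/3}$, where $z_i^0=x_i^0/\sigma$. To see this, cut the torus into $\lambda^d$ equal cubes and match points within cubes as far as possible. Each cube holds $\lambda^d(1+O(\lambda^{-1/3}))$ of the $z_i^0$, and its count of $Y'$ has standard deviation $O(\lambda^{d/2})$.
\item If $n''>0$, each cell of the partition of the torus into $\lceil L^{24}\rceil^d$ equal cubes holds at least $W^{d-1/16}$ points of $Y''$. This follows from Chebyshev's inequality.
\end{itemize}
Fix $Y'$ and $Y''$ with all three properties. The entire function $F(z)=\det A(z\cup Y'',\Gamma)$ of $dn'$ variables is bounded by $|\Gamma|!\exp(CW\sum_i|\im z_i|)$. Apply Lemma \ref{lem:remez} with base point $Y'$, the cube of perturbations, and $H=CW^{d+5/6}$. With probability at least $1-e^{-L^2}$,
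\begin{equation}\label{eq:det}
|\det A(Z_S\cup Y'',\Gamma)|\geq\exp(-W^{d+7/8}).
\end{equation}

\emph{Case (i).} Let $j=\lfloor T/L^2\rfloor$ and $\Gamma_0=\{0,\dots,j\}^d$. Since $|\Lambda'+\Gamma_0|\leq n'$, we may choose $\Gamma\supset\Lambda'+\Gamma_0$ with $|\Gamma|=n'$. Suppose $s_{\min}<e^{-T}$. Then some $f\in V(\Lambda')$ has $\|f\|_\infty=1$ and $|f|\leq e^{-T}$ on $Z_S$.

By Bernstein's inequality, $|f|\geq1/2$ on a cube of side $c/W$. By Lagrange interpolation in each variable, the supremum of $g\in V(\Gamma_0)$ on that cube is at least $(CW)^{-dj}\|g\|_\infty$. Hence $\|fg\|_2\geq e^{-T/4}\|g\|_\infty$. The subspace $fV(\Gamma_0)$ shows that $A(Z_S,\Gamma)$ has at least $j^d$ singular values below $e^{-T/2}$. So its determinant is at most $(n')^{n'}e^{-j^dT/2}$ in modulus, and \eqref{eq:det} fails.

\emph{Case (ii).} Take $\Gamma=\Lambda'$ and fix $i$. Let $\beta_i$ be the maximum of $|f(y)|$, where $y\in Y''$ lies in the cell of $z_i^0$, and $f\in V(\Gamma)$ has $\|f\|_2=1$ and vanishes on $Z_S\setminus\{z_i\}$. Write the modulus of the determinant as the product of the distances from each row to the span of the preceding rows, with $Z_S$ first. Every factor is at most $|\Gamma|^{1/2}$, and at least $W^{d-1/16}$ factors are at most $\beta_i$. So \eqref{eq:det} implies $\beta_i\geq\exp(-2W^{15/16})$.

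Neither $\beta_i$ nor an extremal pair $(f,y)$ depends on $z_i$. Condition on the other nodes and assume this lower bound on $\beta_i$. Lemma \ref{lem:remez} with $H=CWL^{-24}$ gives $|f(z_i)|\geq e^{-T/2}$, except with probability $e^{-L^2}$. If this holds for all $i$, every row of $A(Z_S,\Lambda')$ is at distance at least $e^{-T/2}$ from the span of the others. Then $s_{\min}\geq e^{-T/2}/\sqrt{n'}\geq e^{-T}$.
\end{proof}

The next lemma describes how a weight moves the edge of a spectrum near a point $x_0$. Let $\Theta(x)=\exp(-B|x-x_0|_2^2/\sigma^2)$. We regard measures on $\T^d$ as periodic measures on $\R^d$.

\begin{lemma}\label{lem:spec}
Let $\psi$ be admissible, and let $u$ be a complex measure with $\int_{\T^d}e^{-\psi}d|u|\leq2n$. Put $g=\Theta e^{-\psi}u$. Let $\nu$ be parallel to the $j$-th axis and let $\xi\in\R^d$. Suppose that $\hat u_k=0$ whenever
\[
|k-\xi|\leq2\Delta\quad\text{and}\quad\nu\cdot(k-\xi)\geq D_j\psi(x_0)-w.
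\]
Then $|\hat g(\xi)|\leq e^{-B/2}$.
\end{lemma}

\begin{proof}
Write $\Theta e^{-\psi}=e^{-\Psi_\nu}q$ with $q=\Theta e^{i\tilde\psi_\nu}$, and let $\zeta_0=\nabla\tilde\psi_\nu(x_0)/2\pi$. By Cauchy's estimates, the second derivatives of $\tilde\psi_\nu$ are at most $CB/(L\sigma^2)$ for $|\im z|\leq t$. Thus for $|y|_2=\sigma$,
\[
\log|q(x+iy)|\leq-2\pi y\cdot\zeta_0+B-B\frac{|x-x_0|_2^2}{\sigma^2}+\frac{CB}L\Big(1+\frac{|x-x_0|_2}\sigma\Big).
\]
Shifting the contour in the direction of $\zeta_0-\zeta$ gives
\begin{equation}\label{eq:packet}
|\hat q(\zeta)|\leq\sigma^d\exp(2B-2\pi\sigma|\zeta-\zeta_0|_2).
\end{equation}
By Poisson summation,
\begin{equation}\label{eq:poisson}
\hat g(\xi)=\int_{\T^d}e^{-\Psi_\nu}\sum_k\hat q(\xi-k)\,e_{-k}\,du .
\end{equation}
The sum is bounded by $C$, being the periodization of a function of modulus $\Theta$. By \eqref{eq:packet}, discarding its terms with $|\xi-k-\zeta_0|_2>w$ changes it by at most $Ce^{-B}$. Discard them, and replace $e^{-\Psi_\nu}$ by $e^{-\Psi_\nu}*\kappa_\Delta$. By \eqref{eq:rel}, the integral changes by at most $Cn(e^{-B}+\varepsilon)\leq e^{-B/2}$.

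The new integral is a combination of coefficients $\hat u_{k-l}$ with $|\xi-k-\zeta_0|\leq w$, $|l|\leq\Delta$ and $\nu\cdot l\leq0$. Since $\nu\cdot\zeta_0=-D_j\psi(x_0)$ and $|\zeta_0|+w\leq\Delta$, all of them vanish.
\end{proof}

The determinant of $A(X,\Lambda)$ is a nonzero trigonometric polynomial in the nodes, so it is almost surely nonzero. Let $\mathcal N$ be the grid of spacing $n^{-2}$ in $\T^d$. For admissible $\psi$, define
\[
K(\psi)=\max_{y\in\mathcal N,\ 1\leq j\leq n}\big(\log|\ell_j(y)|-\psi(y)+\psi(x_j)\big).
\]
By \eqref{eq:bern} and Cauchy's estimates, the supremum of $|\ell_j|e^{-\psi}$ is at most twice its maximum on $\mathcal N$. Therefore
\begin{equation}\label{eq:K}
|\ell_j(x)|\leq2e^{K(\psi)+\psi(x)-\psi(x_j)}\qquad(x\in\T^d),
\end{equation}
and in particular $K(\psi)\geq-1$.

From now on we assume the conclusion of Lemma \ref{lem:local} for all windows and all eligible $\Lambda'$ that are unions of at most $d$ boxes. This fails with probability at most $n^Ce^{-L^2}$.

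\begin{lemma}\label{lem:touch}
Let $\psi$ be admissible with $K=K(\psi)\geq W$, and let the maximum be attained at $(y,j)$. Then $\D\psi(y)\leq Cw$ and $\D\psi(x_j)\geq-Cw$.
\end{lemma}

\begin{proof}
\emph{The bound at $y$.} Take $x_0=y$, a window $S$ around it, and $f=e^{\psi(x_j)-K}\ell_j$. The function $g=\Theta e^{-\psi}f$ satisfies $|g|\leq2\Theta$, $|g(x_0)|=1$, and $|g|\leq e^{-K}$ at the nodes. Put $\alpha_i=\sigma D_i\psi(x_0)$, so that $|\alpha_i|\leq WL^{-15}$, and let
\[
\Lambda'=\{k\in\Z^d:|k_i|\leq W/2-\alpha_i+2B\text{ for all }i\}.
\]
If $k\notin\Lambda'$, Lemma \ref{lem:spec} applies with $\xi=k/\sigma$ and $\nu$ the outer normal of a violated face. It gives $|\hat g(k/\sigma)|\leq e^{-B/2}$. A contour shift and \eqref{eq:bern} also give $|\hat g(k/\sigma)|\leq\sigma^de^{CW-2\pi|k|}$, which handles large $k$.

The periodic function $z\mapsto\sum_{l\in\Z^d}g(\sigma(z+l))$ has Fourier coefficients $\sigma^{-d}\hat g(k/\sigma)$. Its truncation to $\Lambda'$ therefore has modulus at least $1/2$ at $x_0/\sigma$ and at most $e^{-B/20}$ on $Z_S$. Since $B=TL$, Lemma \ref{lem:local}(i) forces $|\Lambda'|>n'-TW^{d-1}$. But
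\[
|\Lambda'|=W^d-2W^{d-1}\sigma\D\psi(y)+O(BW^{d-1}),\qquad n'=W^d+O(BW^{d-1}).
\]
Hence $\D\psi(y)\leq CB/\sigma=Cw$.

\emph{The bound at $x_j$.} Now take $x_0=x_j$, a window $S$ around it, and
\begin{equation}\label{eq:u}
u=e^{-K-\psi(y)}\Big(\sum_i\ell_i(y)\delta_{x_i}-\delta_y\Big).
\end{equation}
Interpolation reproduces $V(Q_m)$, so $\hat u$ vanishes on $Q_m$. The masses of $e^\psi u$ have modulus at most $1$ at the nodes, exactly $1$ at $x_j$, and $e^{-K}$ at $y$. Put $g=\Theta e^{\psi}u$ and $\alpha_i=-\sigma D_i\psi(x_0)$, and let
\[
\Lambda'=\bigcup_{i=1}^d\big\{k:|k_i|\leq W/2+\alpha_i-2B,\ \ |k_l|\leq W/2-3\sigma\Delta\text{ for }l\neq i\big\}.
\]
For $k$ in the $i$-th box, apply Lemma \ref{lem:spec} to the weight $-\psi$, with $\nu$ parallel to the $i$-th axis and $\nu\cdot k\leq0$. All frequencies in its hypothesis lie in $Q_m$, so $|\hat g(k/\sigma)|\leq e^{-B/2}$.

Let $v$ be the vector of masses of $g$ at the lifted nodes of $S$. Then $|v|=1$, and the remaining mass of $g$ is at most $Cne^{-B/17}$. So every entry of $A(Z_S,\Lambda')^*v$ is at most $e^{-B/20}$ in modulus, and Lemma \ref{lem:local}(ii) forces $|\Lambda'|<n'+TW^{d-1}$.

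The set $\Lambda'$ differs from the box with half-sides $W/2+\alpha_i-2B$ by $O(W^dL^{-22})$ points. Hence $|\Lambda'|=W^d-2W^{d-1}\sigma\D\psi(x_j)+O(BW^{d-1})$, and the second bound follows.
\end{proof}

Call a pair $(y,j)$ \emph{active} if it comes within $1$ of the maximum defining $K(\psi)$. Put $r=WL^7/N$.

\begin{lemma}\label{lem:sep}
With probability at least $1-n^Ce^{-L^2/2}$, the following holds simultaneously for all admissible $\psi$ with $K(\psi)\geq K_0$. If $(y,i)$ and $(y',j)$ are active, then $|y'-x_i|>r$.
\end{lemma}

\begin{proof}
Let $\tau=e^{-L^2}$. For nonzero $f\in V(\Lambda)$ and $h\in[0,\tau]^d$,
\[
\int_{\T^d}\big|\log|f(x+h)|-\log|f(x)|\big|\,dx\leq CN\tau^{1/2}.
\]
This follows by moving one coordinate at a time and splitting $f$ into linear factors in that variable. The density of $x_i$ is at most $n^{2d}$. So if $f$ is independent of $x_i$, then $|f(x_i+h)|\leq e|f(x_i)|$ except with probability $n^C\tau^{1/2}$. This is trivially true for $f=0$ as well.

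Apply this to $\det A(X,\Lambda)$, and to the determinant with $x_j$ replaced by $y\in\mathcal N$, both viewed as functions of $x_i$. Here $j\neq i$. With $x=x_i+h$, Cramer's rule turns the two inequalities into
\[
|\ell_i(x)|\leq e,\qquad|\ell_i(x)\ell_j(y)-\ell_j(x)\ell_i(y)|\leq e|\ell_j(y)|.
\]
By Fubini's theorem and a union bound, the following holds with the stated probability. For all $i,j$ and $y\in\mathcal N$, including $j=i$,
\begin{equation}\label{eq:tri}
|\ell_j(x)\ell_i(y)|\leq2e|\ell_j(y)|\quad\text{for at least half of the points }x\in x_i+[0,\tau]^d.
\end{equation}
This event does not involve $\psi$.

Now let $(y,i)$ and $(y',j)$ be active, and put $f=e^{\psi(x_j)-K(\psi)}\ell_j$. Then $|f|\leq2e^\psi$ and $|f(y')|\geq e^{\psi(y')-1}$. By \eqref{eq:tri}, $|f|\leq Ce^{\psi(x_i)-K(\psi)}$ on half of the small cube. If $|y'-x_i|\leq r$, then \eqref{eq:bern} lets us apply Lemma \ref{lem:remez} with base point $y'$ and $H=CNr$. This gives $K(\psi)\leq CNrL^2=CWL^9<K_0$, a contradiction.
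\end{proof}

The events assumed so far hold together with probability at least $1-e^{-L^2/3}$. The rest of this appendix is deterministic.

\begin{proposition}\label{prop:weight}
There is an admissible $\psi$ with $K(\psi)\leq K_0$ and $\osc\psi\leq(1+C/L)(K(0)+1)$.
\end{proposition}

\begin{proof}
Starting from $\psi_0=0$, we solve
\[
\partial_\theta\psi_\theta=-\D\psi_\theta+Lw\,P_{Lt}\chi_\theta,\qquad\text{that is,}\qquad\psi_\theta=Lw\int_0^\theta P_{Lt+\theta-u}\chi_u\,du,
\]
with controls $|\chi_\theta|\leq1$ to be chosen. Clearly $|\psi_\theta|\leq Lw\theta$.

The function $\psi_\theta$ is admissible at all times, whatever the controls. Indeed, the bounds on $P_u$ show that for $|\im z|\leq2t$ its first derivatives are at most $CL^2w$ and its second derivatives are at most $Cw/t$. If a function is bounded by $M$ and has Lipschitz constant $M/t$, its conjugate is bounded by $CM\log(2/t)$. So the conjugates of $\psi_\theta$ have first derivatives at most $CL^3w\leq NL^{-15}$. In particular $|\partial_\theta\psi_\theta|\leq N/4$.

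We keep the control constant on time intervals of length $1/N$. At the start of an interval, we stop if $K(\psi_\theta)<K_0$. Otherwise, let $\chi$ equal $1$ within distance $r/2$ of the points $y$ of active pairs, and $-1$ elsewhere. The kernel of $P_{Lt}$ has mass at most $CLt/r=C/L$ beyond distance $r/2$. By Lemma \ref{lem:sep}, every active pair $(y,j)$ satisfies
\[
P_{Lt}\chi(y)\geq1-C/L,\qquad P_{Lt}\chi(x_j)\leq-1+C/L.
\]
Any pair that attains the maximum during the interval was active at its start, and $K(\psi_\theta)\geq W$ throughout. By Lemma \ref{lem:touch}, at almost every time a maximizing pair $(y,j)$ gives
\[
\frac d{d\theta}K(\psi_\theta)=\D\psi_\theta(y)-\D\psi_\theta(x_j)-Lw\big(P_{Lt}\chi(y)-P_{Lt}\chi(x_j)\big)\leq-2Lw(1-C/L).
\]
Since $K\geq-1$, the process stops at a time $\theta$ with $2Lw\theta\leq(1+C/L)(K(0)+1)$.
\end{proof}

\subsection{Lemmas for the second step}

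For admissible $\psi$, we work in the Hilbert space $L^2(e^{-2\psi})$. Let $\Pi$ and $\Pi_l$ be the orthogonal projections onto $V(\Lambda)$ and $V(Q_{m+l})$. For an orthogonal projection $R$ onto a space of polynomials with orthonormal basis $\{f_i\}$, define its density
\[
\rho[R]=e^{-2\psi}\sum_i|f_i|^2.
\]
Then $\Tr(hR)=\int h\,\rho[R]$. Also, $\rho[R](x)$ is the maximum of $|f(x)|^2e^{-2\psi(x)}$ over unit vectors $f$ in the range of $R$. We call a quantity \emph{negligible} if it is $O(n^Ce^{-L^{10}})$.

\begin{lemma}\label{lem:layer}
For integers $|l|\leq N/4$, we have $\rho[\Pi_{l+1}-\Pi_l]\leq(1+CL^{-11})\,|Q_{m+l+1}\setminus Q_{m+l}|$ everywhere.
\end{lemma}

\begin{proof}
Add the $2d$ faces one at a time. After a modulation and a symmetry of the cube, one step passes from $[-p,-1]\times\Gamma$ to $[-p,0]\times\Gamma$, where $p\geq N/3$ and $\Gamma\subset\Z^{d-1}$ is a box. Let $f$ be a unit vector of the larger space that is orthogonal to the smaller one. It suffices to show that $|f|^2e^{-2\psi}\leq(1+CL^{-11})|\Gamma|$. By \eqref{eq:nik} on slices, this follows if
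\[
q(x_1)=\int|f(x_1,x')|^2e^{-2\psi(x_1,x')}\,dx'
\]
differs negligibly from $1$.

Let $f^y(x)=f(x_1+iy,x')$. Since $f^{2y}-f$ lies in the smaller space, $\langle f,f^{2y}\rangle=1$. Shifting the contour by $iy$ gives
\[
\int|f^y(x)|^2e^{-2\psi(x_1+iy,x')}\,dx=1.
\]
For $|y|\leq L^{14}/N$ the weight here is $e^{-2\psi(x)}(1+O(1/L))$, so $\|f^y\|\leq2$. By \eqref{eq:nik}, $|f^y|\leq Cne^\psi$. Lemma \ref{lem:jackson} in the variable $x_1$, with $b=N/8$, gives $g\in V([-N/8,0]\times\Gamma)$ such that $|f-g|e^{-\psi}$ is negligible.

For $1\leq j\leq N/6$, the function $e^{-2\pi ijx_1}g$ lies in the smaller space. Hence $\hat q_j=\langle e^{-2\pi ijx_1}f,f\rangle$ is negligible, and so is its conjugate $\hat q_{-j}$. By \eqref{eq:rel}, $q$ differs negligibly from $\int|g\,(e^{-\psi}*\kappa_\Delta)|^2dx'$, a polynomial of degree at most $N/6$. Since $\hat q_0=1$, the claim follows.
\end{proof}

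In the next two lemmas, $b$ is an integer with $1\leq b\leq N/W^3$.

\begin{lemma}\label{lem:count}
If $\psi$ is admissible and $K(\psi)\leq K_0$, then $\|\kappa_b*(\mu-\rho[\Pi])\|_\infty\leq W^CbN^{d-1}$.
\end{lemma}

\begin{proof}
Fix $x_0$ and let $h=cb^{-d}\kappa_b(x_0-\cdot)$, with $c$ such that $|h|\leq1$. We first show that $(1-\Pi)h\Pi$ is very close to an operator of low rank.

Put $R_l=\Pi_l-\Pi_{-l}$. As $h$ has degree at most $b$, we have $(1-\Pi)h\Pi=(1-\Pi)hR_b\Pi$. Let $H=W^2$, and let $\chi$ be the convolution of the probability density proportional to $\kappa_b^2$ on $\R^d$ with the indicator of $\{x\in\T^d:|x-x_0|\leq2H^2/b\}$. Then $0\leq\chi\leq1$, the degree of $\chi$ is at most $2b$, and the decay of $\kappa$ gives $|h(1-\chi^H)|\leq e^{-H}$.

Multiplication by $\chi$ is self-adjoint and raises degrees by at most $2b$. It therefore maps the range of $R_l$ into that of $R_{l+2b}$. With $R=R_{3Hb}$, we get $\chi^HR_b=(R\chi R)^HR_b$. The operator $R\chi R$ lies between $0$ and $1$. By Lemma \ref{lem:layer}, its number of eigenvalues above $1/2$ is at most
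\[
2\int\chi\,\rho[R]\leq CH^{2d+1}(N/b)^{d-1}=:J.
\]
So all but $J$ singular values of $(1-\Pi)h\Pi$ are at most $2^{1-H}$.

Consider the operators $T_1f=I(hf)$ and $T_2f=\Pi(hf)$ on $V(\Lambda)$. The eigenvalues of $T_1$ are the numbers $h(x_i)$, while $T_2$ is a self-adjoint contraction. Their difference is $I(1-\Pi)h\Pi$. By \eqref{eq:K} and \eqref{eq:nik}, $I$ has norm at most $e^{2K_0}$ on $V(Q_{m+b+1})$. Thus $T_1-T_2$ has norm at most $e^{2K_0}$, and all but $J$ of its singular values are at most $1/n$.

For $|z|\leq1/2$, the function
\[
F(z)=\frac{\det(1+zT_1)}{\det(1+zT_2)}=\det\big(1+z(1+zT_2)^{-1}(T_1-T_2)\big)
\]
is holomorphic and has no zeros. It satisfies $F(0)=1$ and $\log|F|\leq CJK_0$. The Borel--Carath\'eodory inequality for $\log F$ gives
\[
\Big|\int h\,d\mu-\int h\,\rho[\Pi]\Big|=|\Tr T_1-\Tr T_2|=|F'(0)|\leq CJK_0 .
\]
Multiplying by $b^d/c$ finishes the proof.
\end{proof}

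\begin{lemma}\label{lem:szego}
If $\psi$ is admissible, then
\[
\big\|\kappa_b*\big(\rho[\Pi]-n+2N^{d-1}\D\psi\big)\big\|_\infty\leq C\big(1+L^{-5}\|\psi\|_\infty\big)\,bN^{d-1}.
\]
\end{lemma}

\begin{proof}
By Lemma \ref{lem:layer}, we may replace $\Pi$ by $\Pi_0$ and $n$ by $|Q_m|$, at a cost of $O(N^{d-1})$. Let $h=\kappa_b(x_0-\cdot)$, so that $\|h\|_1\leq C$ and $\|\D h\|_1\leq CbL$. For $0\leq\theta\leq1$, form the projections with respect to the admissible weight $\theta\psi$. At $\theta=0$ we have $\rho[\Pi_0]=|Q_m|$. Differentiating the Gram matrices of the exponentials gives
\begin{equation}\label{eq:deriv}
\frac d{d\theta}\Tr(h\Pi_0)=-2\Tr\big(\psi(1-\Pi_0)h\Pi_0\big)=-2\Tr\big(\psi R^+hR^-\big),
\end{equation}
where $R^+=\Pi_b-\Pi_0$ and $R^-=\Pi_0-\Pi_{-b}$.

We now identify most of the range of $R^-$. Let $m_0=m-\lceil5\Delta\rceil$. Let $\mathcal F_\nu$ be the set of $k$ with $m-b<\nu\cdot k\leq m$ whose other coordinates are at most $m_0$ in modulus. For $k$ within distance $b$ of $\mathcal F_\nu$, put $u_k=e^{\theta\Psi_\nu}e_k$, so that $|u_k|=e^{\theta\psi}$. Let $l\in\{-b,0,b\}$.
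\begin{itemize}
\item If $\nu\cdot k\leq m+l$, then \eqref{eq:rel} shows that $u_k$ is within distance $\varepsilon$ of $V(Q_{m+l})$.
\item If $\nu\cdot k>m+l$, then $\langle g,u_k\rangle=\int g\,e^{-\theta\Psi_\nu}e_{-k}=0$ for all $g\in V(Q_{m+l})$.
\end{itemize}
The $u_k$ belonging to one face are orthonormal. Those belonging to different faces have inner products $O(\varepsilon)$ by \eqref{eq:rel}, since their indices are more than $2\Delta$ apart.

Let $\mathcal F=\bigcup_\nu\mathcal F_\nu$, and split the range of $R^-$ into the span of $\{R^-u_k\}_{k\in\mathcal F}$ and its orthogonal complement. Up to an error of negligible trace norm,
\[
R^-=\sum_{k\in\mathcal F}\langle\cdot,u_k\rangle u_k+R',
\]
where $R'$ is the projection onto that complement.

Since $hu_k=\sum_j\hat h_ju_{k+j}$, the contribution of the sum to the last trace in \eqref{eq:deriv} is
\[
\sum_{j\in\Z^d}\hat h_j\hat\psi_{-j}\,\big|\{k\in\mathcal F:k+j\notin Q_m\}\big|=(2m_0+1)^{d-1}\sum_j|j|_1\hat h_j\hat\psi_{-j},
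\]
up to a negligible multiple of $\|\psi\|_\infty$. This equals $N^{d-1}\int h\,\D\psi+O(L^{-10}\|\psi\|_\infty bN^{d-1})$.

For the remaining part, Lemma \ref{lem:layer} gives $\Tr(|h|R^+)\leq CbN^{d-1}$ and, up to a negligible error,
\[
\Tr(|h|R')\leq\big((1+CL^{-11})|Q_m\setminus Q_{m-b}|-|\mathcal F|\big)\|h\|_1\leq CL^{-11}bN^{d-1}.
\]
By the Cauchy--Schwarz inequality for Hilbert--Schmidt operators,
\[
|\Tr(\psi R^+hR')|\leq\|\psi\|_\infty\Tr(|h|R^+)^{1/2}\Tr(|h|R')^{1/2}\leq CL^{-5}\|\psi\|_\infty bN^{d-1}.
\]
Integrating \eqref{eq:deriv} over $0\leq\theta\leq1$ proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Take $\psi$ from Proposition \ref{prop:weight} and subtract its mean, which does not change $K(\psi)$. Let $M=\osc\psi$ and $\mathcal R=\mu-n+2N^{d-1}\D\psi$. Lemmas \ref{lem:count} and \ref{lem:szego} give
\begin{equation}\label{eq:low}
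\|\kappa_b*\mathcal R\|_\infty\leq(W^C+CL^{-5}M)\,bN^{d-1}\qquad(1\leq b\leq N/W^3).
\end{equation}
A cube of side $1/N$ holds at most $C\lambda^d$ nodes. So for all $b\geq1$,
\begin{equation}\label{eq:high}
\|\kappa_b*\mathcal R\|_\infty\leq C\lambda^d(N+b)^d.
\end{equation}

Let $\eta_b=\kappa_b-\kappa_{b/2}$, and note that $\eta_b=\eta_b*\kappa_{2b}$. As $\mathcal R$ has mean zero, \eqref{eq:U} gives
\[
P_{1/N}\psi-U_X=\frac1{2N^{d-1}}\sum_{b=2,4,8,\dots}\big(\D^{-1}P_{1/N}\eta_b\big)*\kappa_{2b}*\mathcal R .
\]
For every $j$, the function $\eta_b$ is the $j$-th power of the Laplacian applied to a function of $L^1$ norm at most $C_jb^{-2j}$. Hence $\|P_u\eta_b\|_1\leq C_j(1+bu)^{-2j}$, and
\[
\|\D^{-1}P_{1/N}\eta_b\|_1\leq\int_{1/N}^\infty\|P_u\eta_b\|_1\,du\leq Cb^{-1}(1+b/N)^{-d}.
\]
Use \eqref{eq:low} for the $O(L)$ terms with $2b\leq N/W^3$, and \eqref{eq:high} for the others. Since $|P_{1/N}\psi-\psi|\leq1$, we obtain $\|\psi-U_X\|_\infty\leq W^C+CL^{-4}M$. Also $M\leq\osc U_X+2\|\psi-U_X\|_\infty$, so the term containing $M$ can be absorbed:
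\begin{equation}\label{eq:close}
\|\psi-U_X\|_\infty\leq W^C+CL^{-4}\osc U_X .
\end{equation}

Together with \eqref{eq:K} and $K(\psi)\leq K_0$, this proves the pointwise bound. Summing over $j$ gives the upper bound for $\Leb(X)$. For the lower bound, Proposition \ref{prop:weight} gives
\[
\log\Leb(X)\geq K(0)\geq(1-C/L)M-1,
\]
and we apply \eqref{eq:close} again.
\end{proof}

\subsection{Proof of Theorem \ref{thm:peak}}

\begin{proof}
\emph{The peak.} For $f\in\mathcal G_\gamma$ we have
\begin{equation}\label{eq:leb}
E_\infty(f,f_n)\leq(1+\Leb(X))\sum_{|k|>m}|\hat f_k|,
\end{equation}
so the upper bound follows from Theorem \ref{thm:main}.

For the lower bound, we claim that some $k$ with $|k|\leq N/2+3w$ satisfies $\|e_k-Ie_k\|_\infty\geq e^{K(0)-W}$. If $K(0)<W$, any such $k$ outside $\Lambda$ will do. Otherwise, form the measure $u$ in \eqref{eq:u} with $\psi=0$, so that $\hat u_{-k}=e^{-K(0)}(Ie_k-e_k)(y)$. If the claim failed, we would have $|\hat u_k|\leq e^{-W}$ for $|k|\leq N/2+3w$. By \eqref{eq:packet} and \eqref{eq:poisson}, the measure $g=\Theta u$ would satisfy $|\hat g(k/\sigma)|\leq e^{-B/2}$ on $\Lambda'=Q_{W/2+2B}$. As in the second half of Lemma \ref{lem:touch}, this forces $|\Lambda'|<n'+TW^{d-1}$, which is false.

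Now take $f=e^{-|k|^\gamma}e_k$. Since $K(0)=\log\Leb(X)+O(L)$ and $w=o(N)$, Theorem \ref{thm:main} gives the lower bound.

\emph{The plateau.} Minimality of $f_\infty$ and the Sobolev embedding give $E_\infty(f,f_\infty)\leq C_{\gamma,s}$ on $\mathcal G_\gamma$. The lower bound is the usual saturation argument. Let $f\neq0$ be smooth, and let $\mathcal A$ be the differential operator of order $2s$ with multiplier $\omega_k$. Then $\mathcal Af_\infty$ is supported on $X$. After multiplying $f$ by a unimodular constant, $\re\mathcal Af\geq c_{f,s}$ on a fixed cube. That cube contains a subcube of side $\delta\geq c_{f,s}/N$ without nodes. For a standard nonnegative bump function $\chi$ on the subcube,
\[
c_{f,s}\,\delta^d\leq\Big|\int\chi\,\mathcal Af\Big|=\Big|\int(f-f_\infty)\,\mathcal A\chi\Big|\leq C_s\,\delta^{d-2s}E_\infty(f,f_\infty).
\]
Therefore
\begin{equation}\label{eq:sat}
E_\infty(f,f_\infty)\geq c_{f,s}\,n^{-2s/d},
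\end{equation}
and it remains to take $f=1\in\mathcal G_\gamma$.
\end{proof}

\section{Proofs for Section \ref{sec:ex}}\label{app:B}

\subsection{Proof of Theorem \ref{thm:iid} and Corollary \ref{cor:iid}}

\begin{proof}
A random perturbation of independent uniform points again consists of independent uniform points. By Chernoff's inequality on a net of $n^C$ cubes, the unperturbed set is $\lambda$-regular except with probability $n^C\exp(-c\lambda^{1/3})$. So Theorem \ref{thm:main} applies with $a=a_0$, and it remains to estimate $U_X$.

For fixed $x$, the value $U_X(x)$ is a sum of $n$ independent centered variables. For $d\geq2$, the Fourier series of $G$ gives
\[
\|G\|_\infty\leq C,\qquad n\|G\|_2^2\leq CN^{2-d}\sum_{k\neq0}\frac{e^{-2|k|_1/N}}{|k|_1^2}\leq CL.
\]
Also $\|\nabla U_X\|_\infty\leq n^C$. Bernstein's concentration inequality on a net gives $\|U_X\|_\infty\leq L^2$, except with probability $e^{-cL^2}$. This proves the theorem for $d\geq2$.

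For $d=1$ we have $\|G\|_\infty\leq CL$ and $\|G\|_2\leq C$, and the same argument gives $\osc U_X\leq\sqrt n\,L^2$. Conversely, the first Fourier coefficient shows that $\osc U_X\geq c|\sum_ie_1(x_i)|$, which is of order $\sqrt n$ by the central limit theorem.

For the corollary, the Borel--Cantelli lemma gives $\Leb(X)\leq\exp(L^{C_d})$ for all large $n$, almost surely. Inequality \eqref{eq:leb} holds for any absolutely convergent Fourier series, and here its sum is at most $C_f\exp(-cL^{C_d+1})$. The bound on the plateau is \eqref{eq:sat}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:bias}}

\begin{proof}
For large $n$, there is a trigonometric polynomial $g_0=g+o(1)$ whose convolution with the uniform law on $[0,n^{-2}]^d$ is $g$. So $X$ is distributed as a random perturbation of independent points with density $1+N^{-\beta}g_0$. These are $\lambda$-regular with probability tending to one, because $N^{-\beta}=o(\lambda^{-1/3})$.

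As in the preceding proof, $\|U_X-\mathbb EU_X\|_\infty\leq L^2$ with probability tending to one. By \eqref{eq:U}, $\mathbb EU_X=-\frac12N^{1-\beta}\D^{-1}P_{1/N}g$. Theorem \ref{thm:main} completes the proof.
\end{proof}

\end{document}
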